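\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}\newcommand{\y}{\bm{y}}\newcommand{\z}{\bm{z}}
\newcommand{\p}{\bm{p}}\newcommand{\w}{\bm{w}}\newcommand{\e}{\bm{e}}
\newcommand{\bu}{\bm{u}}\newcommand{\bv}{\bm{v}}\newcommand{\bs}{\bm{s}}
\newcommand{\bb}{\bm{b}}\newcommand{\bc}{\bm{c}}\newcommand{\bnu}{\bm{\nu}}
\newcommand{\A}{\bm{A}}\newcommand{\B}{\bm{B}}\newcommand{\D}{\bm{D}}
\newcommand{\U}{\bm{U}}\newcommand{\V}{\bm{V}}\newcommand{\W}{\bm{W}}
\newcommand{\opT}{\mathsf{T}}\newcommand{\opP}{\mathsf{P}}
\newcommand{\opI}{\mathsf{I}}\newcommand{\opM}{\mathsf{M}}
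\newcommand{\cB}{\mathcal{B}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Subanalytic Time-Varying Averaged Operators:\\
A Residual Linear in the Sampling Period\\ Away from Finitely Many Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A running algorithm follows a time-varying problem by taking one fixed-point step per sample. For contractive operators, its error is proportional to the sampling period $h$. For operators that are only averaged, the standard guarantee is a root-mean-square fixed-point residual of order $\sqrt h$. We recover the linear order, for individual iterates, under a structural assumption. Consider a family of $\alpha$-averaged operators on $\R^n$, indexed by $t\in[0,1]$, that is subanalytic jointly in state and time and has fixed points in a common ball. We prove that there is a finite set of times $\cE$ such that the running Mann--Krasnosel'skii iteration has residual at most $Ch/\dist(t_k,\cE)^q$ at every sample $t_k=kh\notin\cE$. The set $\cE$ and the constants $C,q$ depend on the family and on a bound for the initial point, and they are not explicit. No contraction, uniqueness or error bound is assumed. The result applies to running forward-backward splitting, dual ascent and ADMM with subanalytic data, including semidefinite constraints. Examples show that the exceptional times cannot be removed, and that a bound on the drift alone does not give the linear order.
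\end{abstract}

\section{Introduction}

This paper asks how accurately running algorithms track time-varying convex problems that are not strongly convex. Such problems arise in control, power systems and signal processing, where data change too quickly for each instance to be solved~\cite{survey}. A running algorithm samples the problem with period $h$ and performs a single iteration on each sample.

For strongly convex and smooth costs, the usual iterations are contractions and the tracking error is $O(h)$~\cite{Popkov,Ling,Madden}. Simonetto~\cite{Simonetto} extended the theory to general convex problems by viewing running methods as instances of one recursion, $\x_{k+1}=\opT_k(\x_k)$, with averaged operators $\opT_k$. If the operators have uniformly bounded images and their fixed points move by at most $\delta$ per sample, he obtains
\begin{equation}\label{eq:source}
\frac1T\sum_{k=1}^T\|\opT_k(\x_k)-\x_k\|^2=O\Big(\frac1T+\delta\Big).
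\end{equation}
With $\delta=O(h)$, this is a residual of order $\sqrt h$, and only on average. It leaves open whether a running method applied to, say, a semidefinite program with analytic data is really less accurate than in the strongly convex case.

We show that, in terms of the residual, it is not, except near finitely many times. Our assumption is that the operator is \emph{tame}, meaning subanalytic jointly in state and time. The algorithm is not modified. The contributions are the following.
\begin{enumerate}
\item[\emph{i)}] For tame $\alpha$-averaged operators on $\R^n\times[0,1]$ with fixed points in a common ball, we prove the last-iterate bound
\[
\|\opT_k(\x_k)-\x_k\|=O\Big(\frac1k+h\Big).
\]
The constant depends on the problem and grows at most polynomially as $t_k$ approaches a finite set (Theorem~\ref{th:main}).
\item[\emph{ii)}] We establish two properties of tame operators that drive the proof. They can be transported in time with a small \emph{relative} change of the residual (Lemma~\ref{le:transport}). They also satisfy an approximate form of $3$-cyclic monotonicity on large scales (Lemma~\ref{le:cyclic}).
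\item[\emph{iii)}] For tame problems with uniformly bounded primal or dual solutions, we deduce bounds of the same order for running forward-backward splitting, dual ascent and ADMM. For ADMM they cover both feasibility and objective value (Corollaries~\ref{co:fb}--\ref{co:admm}).
\end{enumerate}

Section~\ref{sec:prelim} collects background, and Section~\ref{sec:main} states the main result. Section~\ref{sec:lemmas} presents the two lemmas, and Section~\ref{sec:lit} discusses related work. Section~\ref{sec:opt} treats optimization algorithms, and Section~\ref{sec:ex} gives examples that delimit the theorem. The main proofs are in the appendices.

\textbf{Notation.} Vectors and matrices are bold, sets are calligraphic, and operators are sans serif. Norms are Euclidean and balls are closed. A closed, convex and proper function is called CCP. A subscript $k$ on time-varying data means evaluation at $t_k$.

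\section{Preliminaries}\label{sec:prelim}

An operator $\opT:\R^n\to\R^n$ is $\alpha$-averaged, with $\alpha\in(0,1)$, if $\opT=(1-\alpha)\opI+\alpha\mathsf G$ for a nonexpansive $\mathsf G$. Let $\opP=\opI-\opT$ and $m=\ip{\opP(\x)-\opP(\y)}{\x-\y}$. Expanding the squares gives
\begin{equation}\label{eq:avg}
\|\opP(\x)-\opP(\y)\|^2\le2\alpha m,\qquad
\|\opT(\x)-\opT(\y)\|^2\le\|\x-\y\|^2-2(1-\alpha)m.
\end{equation}
In particular, $\opP$ is monotone and $2$-Lipschitz; see~\cite{BC}.

We call a set \emph{tame} if it is globally subanalytic, that is, definable in the o-minimal structure $\R_{\rm an}$. A map is tame if its graph is, and an extended-valued function is tame if its epigraph is. Semialgebraic sets and maps are tame; examples are polyhedra, the positive semidefinite cone, and the $\ell_1$ and nuclear norms. The restriction of a real-analytic map to a compact box in its domain is also tame. We use the following standard facts~\cite{vdD,vdDM}.
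\begin{enumerate}
\item[(T1)] Objects defined from tame ones by first-order formulas are tame. This covers compositions, closures, suprema, minimizers and tangent spaces. A tame subset of $\R$ of measure zero is finite.
\item[(T2)] A tame family of nonempty sets has a tame selection.
\item[(T3)] A bounded tame function on an interval has finite variation. Near $s=0$, a tame function of $s>0$ is the sum of a convergent Puiseux series $\sum_{j\ge j_0}c_js^{j/d}$, which can be differentiated term by term.
\item[(T4)] Let $\mathcal S\subset\R^d\times\R$ be tame. For all but finitely many $t$, the fiber of $\overline{\mathcal S}$ over $t$ is the closure of the fiber of $\mathcal S$ over $t$.
\end{enumerate}

A positive function of $\theta\in(0,1/2]$ is \emph{moderate} if it is at most $\theta^{-a}$ for some fixed $a$. Constants are moderate, as are sums, products and positive powers of moderate functions. By (T3), if $g$ is positive, nondecreasing and tame on $(0,1/2]$, then $1/g$ is moderate.

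We need one deeper result. Given a partition of a set into submanifolds (strata), a vector field is \emph{stratified} if it is tangent at each point to the stratum through that point. We write $\|\V\|_{\rm Lip}$ for the larger of its supremum norm and its Lipschitz constant with respect to the ambient distance.

\begin{proposition}[Lipschitz stratification; {\cite{Mostowski}, \cite[Section~1]{Parusinski}}]\label{pr:strat}
Let $\cZ\subset\R^d$ be compact and tame, and let $\cZ_1,\cZ_2$ be compact tame subsets. There are a constant $C_0$ and a partition of $\cZ$ into finitely many tame smooth submanifolds with the following properties.
\begin{enumerate}
\item[(i)] $\cZ_1$ and $\cZ_2$ are unions of strata, and the union $\cZ^j$ of the strata of dimension at most $j$ is closed for each $j$.
\item[(ii)] If $\mathcal W$ is closed and $\cZ^{j-1}\subseteq\mathcal W\subseteq\cZ^j$, then every stratified field on $\mathcal W$ with $\|\V\|_{\rm Lip}\le1$ extends to a stratified field on $\cZ$ with $\|\V\|_{\rm Lip}\le C_0$.
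\end{enumerate}
\end{proposition}

\section{Problem Formulation and Tracking Bound}\label{sec:main}

Let $\opT:\R^n\times[0,1]\to\R^n$ be a time-varying operator, and put $\opP(\x;t)=\x-\opT(\x;t)$. Given $t_0\in[0,1]$ and $h\ge0$, let $t_k=t_0+kh$. The running Mann--Krasnosel'skii algorithm of~\cite{Simonetto} is:
\begin{enumerate}
\item Choose $\x_0\in\R^n$.
\item For $k\ge0$, as long as $t_k\le1$, compute
\begin{equation}\label{eq:run}
\x_{k+1}=\opT(\x_k;t_k).
\end{equation}
\end{enumerate}
Its fixed-point residual is $r_k=\|\opT_k(\x_k)-\x_k\|$.

\begin{assumption}[Averaged operators]\label{as:avg}
There are $\alpha\in(0,1)$ and $R>0$ such that, for every $t\in[0,1]$, the operator $\opT(\cdot;t)$ is $\alpha$-averaged and has a fixed point of norm at most $R$.
\end{assumption}

\begin{assumption}[Tame operators]\label{as:tame}
For every ball $\cB\subset\R^n$, the restriction of $\opT$ to $\cB\times[0,1]$ is tame.
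\end{assumption}

The fixed-point sets may be unbounded and may jump. The operators need not have bounded images or be continuous in time. Since $R$ can be enlarged, the following theorem covers any initial point.

\begin{theorem}[Last-iterate tracking]\label{th:main}
Let Assumptions~\ref{as:avg} and~\ref{as:tame} hold. There are a finite set $\cE\subset[0,1]$ containing $0$ and $1$, and constants $C>0$ and $q>1$, all depending only on $\opT$, $\alpha$ and $R$, such that every run of~\eqref{eq:run} with $\|\x_0\|\le R$ satisfies the following.
\begin{enumerate}
\item[(a)] For all $k\ge1$ with $t_k\in[0,1]\setminus\cE$,
\begin{equation}\label{eq:main}
r_k\le\frac{C}{\dist(t_k,\cE)^{q-1}}\Big(\frac1k+h\Big).
\end{equation}
In particular, if $t_0=0$, then
\begin{equation}\label{eq:main0}
r_k\le\frac{2Ch}{\dist(t_k,\cE)^{q}}.
\end{equation}
\item[(b)] If $t_0=0$ and $h=1/T$ for an integer $T\ge1$, then
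\begin{equation}\label{eq:mean}
\frac1T\sum_{k=0}^{T-1}r_k\le Ch^{q/(2q-1)}.
\end{equation}
\end{enumerate}
\end{theorem}

For a run started at time $0$, the residual is therefore $O(h)$ at every sample outside any fixed neighborhood of $\cE$. This order is optimal even for contractions: the residual of $\opT(x;t)=(x+t)/2$, started at $x_0=-2h$, equals $h$ at every step. Part (b) includes the samples near $\cE$, and its exponent is strictly larger than the $1/2$ that follows from~\eqref{eq:source}.

The theorem concerns the residual and not the distance to the fixed points. For a cost that behaves like $(x-t)^4$, a gradient of size $h$ corresponds to a distance of order $h^{1/3}$.

\section{Two properties of tame operators}\label{sec:lemmas}

In this section Assumptions~\ref{as:avg} and~\ref{as:tame} hold, and $\cB$ is the ball of radius $X\ge R$ centered at the origin. Note that $\|\opP\|\le4X$ on $\cB\times[0,1]$. For a finite set $\cE$ and $\theta\in(0,1/2]$, let
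\[
\cI_\theta=\{t\in[0,1]:\dist(t,\cE)\ge\theta\}.
\]
Both lemmas below remain true when $\cE$ is enlarged.

\begin{lemma}[Transport in time]\label{le:transport}
There are a finite set $\cE\supseteq\{0,1\}$ and a moderate $L=L(\theta)\ge1/\theta$ with the following property. For every interval $\cJ\subseteq\cI_\theta$ of length at most $1/L$, there are maps
\[
\phi_\sigma(\cdot;t):\cB\to\cB,\qquad t,\,t+\sigma\in\cJ,
\]
with $\phi_{\sigma'}(\phi_\sigma(\x;t);t+\sigma)=\phi_{\sigma+\sigma'}(\x;t)$. Writing $\psi_\sigma(\x;t)=\phi_\sigma(\x;t)-\x$, one has
\begin{align}
\|\psi_\sigma(\x;t)\|&\le L|\sigma|,\label{eq:P1}\\
\|\psi_\sigma(\x;t)-\psi_\sigma(\x';t')\|&\le L|\sigma|\,(\|\x-\x'\|+|t-t'|),\label{eq:P2}\\
\|\opP(\phi_\sigma(\x;t);t+\sigma)-\opP(\x;t)\|&\le L|\sigma|\,\|\opP(\x;t)\|.\label{eq:P3}
\end{align}
\end{lemma}

The factor $\|\opP(\x;t)\|$ in~\eqref{eq:P3} is what keeps a residual of order $h$ at that order. To show that the residual also \emph{reaches} that order, we must rule out slow, weakly damped rotations of the iterates.

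Fix $t$. For $\x_1,\x_2,\x_3\in\cB$ and $\p_i=\opP(\x_i;t)$, define
\begin{equation}\label{eq:triple}
m=\sum_{i<j}\ip{\p_i-\p_j}{\x_i-\x_j},\qquad
\Omega=\ip{\p_2-\p_1}{\x_3-\x_1}-\ip{\p_3-\p_1}{\x_2-\x_1}.
\end{equation}
The quantity $m\ge0$ measures dissipation, and $\Omega$ measures rotation. With indices modulo $3$,
\begin{equation}\label{eq:cyc}
m\mp\Omega=2\sum_{i=1}^3\ip{\p_i}{\x_i-\x_{i\pm1}}.
\end{equation}
Thus $|\Omega|\le m$ is the $3$-cyclic monotonicity inequality. It holds for gradients of convex functions but not for general monotone operators. We call $(\x_1,\x_2,\x_3)$ an \emph{$(\ell,\mu)$-triple} if $\|\p_i\|\le\mu$ and $\|\x_i-\x_j\|\le\ell\mu$ for all $i,j$.

\begin{lemma}[Approximate cyclic monotonicity]\label{le:cyclic}
There are a finite set $\cE\supseteq\{0,1\}$ and $\gamma\in(0,1]$ such that, for all $\theta\in(0,1/2]$, $t\in\cI_\theta$, $\ell\ge1$ and $\mu>0$, every $(\ell,\mu)$-triple at time $t$ satisfies
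\begin{equation}\label{eq:korn}
|\Omega|\le m+\frac{16}{\theta\,\ell^{\gamma}}\Big(\ell\mu^2+\frac{m}{\ell\mu}\Big).
\end{equation}
\end{lemma}

The proof of Theorem~\ref{th:main} transports iterates that are about $\ell$ steps apart to a common time and applies~\eqref{eq:korn} to them. This shows that the trajectory bends little on that scale. The factor $\ell^{-\gamma}$ makes the bending summable over dyadic scales, so the trajectory is almost straight over long windows. Since it stays in a ball, its steps must be short.

\section{Connections with existing work}\label{sec:lit}

The closest work is~\cite{Simonetto}, which supplies the framework and the Fej\'er-type estimate used in part (b) of our theorem. Bounds like~\eqref{eq:source} were extended to inexact iterations in~\cite{DSB}. More recently, Kamijima, Marumo and Takeda~\cite{KMT} studied proximal gradient schemes without strong convexity and obtained per-iteration bounds involving a fractional power of the temporal variation. Hallak~\cite{Hallak} bounds the cumulative proximal gradient residual under a gradient variation budget. These results do not need tameness. We are not aware of an earlier $O(h)$ bound on individual residuals for the class in Theorem~\ref{th:main}.

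For a single averaged operator with a fixed point, the residual is $O(1/\sqrt k)$~\cite{CSV}, and the exponent is sharp in Hilbert space~\cite{DY}. Borwein, Li and Tam~\cite{BLT} derive rates from H\"older regularity, with applications to semialgebraic problems. The ADMM lower bounds of~\cite{Chen} use instances that depend on the horizon. They are therefore compatible with the case $h=0$ of~\eqref{eq:main}, whose constant depends on the instance.

Tame geometry gives finite length for bounded trajectories of gradient flows~\cite{Kurdyka} and of sweeping processes~\cite{DD}. Singular limits of time-dependent gradient flows are studied in~\cite{AR}. These works rely on a potential or on a normal cone structure, and a general averaged operator has neither.

Several ideas in our proof have classical origins. Comparing a slowly driven system with a transported copy of itself goes back to Kato's adiabatic theorem~\cite{Kato}; here the transport comes from the stratifications of Mostowski and Parusi\'nski. Proving inequalities along tame curves is the method of \L ojasiewicz and Kurdyka~\cite{Kurdyka}. Our use of two different scaling exponents in Lemma~\ref{le:cyclic} is inspired by B\'enilan and Crandall~\cite{BeCr}, who obtain $O(1/t)$ velocities for accretive operators that are homogeneous of degree other than one. Exact inequalities of cyclic type are studied in~\cite{BH}.

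\section{Consequences for Time-varying Convex Optimization}\label{sec:opt}

Put $\varepsilon_k=\dist(t_k,\cE)^{1-q}(1/k+h)$. We say that a quantity is $O(\varepsilon_k)$ if, for each bounded set of initial points, there are a finite $\cE\supseteq\{0,1\}$, $q>1$ and $C$, independent of $t_0$ and $h$, such that it is at most $C\varepsilon_k$ whenever $k\ge1$ and $t_k\in[0,1]\setminus\cE$. Tameness of the data is always meant jointly in the variables and time. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\caption{Consequences of Theorem~\ref{th:main} for tame data.}\label{tab}
\begin{tabular}{lll}
\toprule
Method & Cost & Quantities that are $O(\varepsilon_k)$\\ \midrule
Forward-backward & $f$ convex and smooth, $g$ CCP & subgradient, objective gap\\
Dual ascent & $f$ strongly convex & constraint violation\\
ADMM & $f,g$ CCP & constraint violation, objective error\\ \bottomrule
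\end{tabular}
\end{table}

\subsection{Forward-backward splitting}

To minimize $F(\x;t)=f(\x;t)+g(\x;t)$, consider
\begin{equation}\label{eq:fb}
\x_{k+1}=\prox_{\lambda g_k}(\x_k-\lambda\nabla f_k(\x_k)).
\end{equation}
This includes the running projected gradient method with moving constraints and the running proximal point method.

\begin{corollary}\label{co:fb}
For each $t$, let $f(\cdot;t)$ be convex with $M$-Lipschitz gradient, let $g(\cdot;t)$ be CCP, and let $F(\cdot;t)$ have a minimizer of norm at most $R$. Let $g$ be tame, let $\nabla f$ satisfy Assumption~\ref{as:tame}, and fix $\lambda\in(0,2/M)$. Then $\dist(\bm0,\partial F_k(\x_{k+1}))$ and $F_k(\x_{k+1})-\min F_k$ are $O(\varepsilon_k)$.
\end{corollary}

\begin{proof}
The operator in~\eqref{eq:fb} is averaged with $\alpha=2/(4-\lambda M)$, and its fixed points are the minimizers~\cite{BC}. Assumption~\ref{as:tame} holds by (T1), so $r_k=O(\varepsilon_k)$. The vector
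\[
\lambda^{-1}\big[(\opI-\lambda\nabla f_k)(\x_k)-(\opI-\lambda\nabla f_k)(\x_{k+1})\big]
\]
lies in $\partial F_k(\x_{k+1})$. Its norm is at most $r_k/\lambda$, because $\opI-\lambda\nabla f_k$ is nonexpansive. The objective bound follows from the subgradient inequality, since the iterates are bounded by~\eqref{eq:bounded}.
\end{proof}

\subsection{Dual ascent}

To minimize $f(\x;t)$ subject to $\A(t)\x\le\bb(t)$, consider
\[
\x_k=\argmin_{\x}\{f_k(\x)+\ip{\bnu_k}{\A_k\x}\},\qquad
\bnu_{k+1}=[\bnu_k+\lambda(\A_k\x_k-\bb_k)]_+.
\]

\begin{corollary}\label{co:da}
Let $f,\A,\bb$ be tame. For each $t$, let $f(\cdot;t)$ be CCP and $\sigma$-strongly convex, let $\|\A(t)\|\le a$, and let the dual problem have a solution of norm at most $R$. If $\lambda\in(0,2\sigma/a^2)$, then $\|[\A_k\x_k-\bb_k]_+\|=O(\varepsilon_k)$.
\end{corollary}

\begin{proof}
The multiplier update is~\eqref{eq:fb} for the negative dual function on the nonnegative orthant. That function is convex and tame, with $(a^2/\sigma)$-Lipschitz gradient. Hence $\|\bnu_{k+1}-\bnu_k\|=O(\varepsilon_k)$. Finally, $\lambda(\A_k\x_k-\bb_k)\le\bnu_{k+1}-\bnu_k$ componentwise.
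\end{proof}

\subsection{Alternating direction method of multipliers}

Consider minimizing $f(\x;t)+g(\z;t)$ subject to $\A(t)\x+\B(t)\z=\bc(t)$, with optimal value $F^*(t)$. In Douglas--Rachford form, running ADMM reads
\begin{equation}\label{eq:admm}
\begin{aligned}
\z_k&\in\argmin_{\z}\big\{g_k(\z)+\ip{\w_k}{\B_k\z}+\tfrac\lambda2\|\B_k\z\|^2\big\},\qquad \bnu_k=\w_k+\lambda\B_k\z_k,\\
\x_k&\in\argmin_{\x}\big\{f_k(\x)+\ip{2\bnu_k-\w_k}{\A_k\x}+\tfrac\lambda2\|\A_k\x-\bc_k\|^2\big\},\\
\w_{k+1}&=\w_k+\lambda(\A_k\x_k+\B_k\z_k-\bc_k).
\end{aligned}
\end{equation}

\begin{corollary}\label{co:admm}
Let $f,g,\A,\B,\bc$ be tame, with $f(\cdot;t)$ and $g(\cdot;t)$ CCP, and fix $\lambda>0$. Suppose that the subproblems in~\eqref{eq:admm} are solvable for all $\w$ and $t$. Suppose also that for each $t$ there is a KKT point $(\x^*,\z^*,\bnu^*)$, with $\bnu^*$ and $\B(t)\z^*$ bounded uniformly in $t$. Then
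\[
\|\A_k\x_k+\B_k\z_k-\bc_k\|=O(\varepsilon_k),\qquad
|f_k(\x_k)+g_k(\z_k)-F_k^*|=O(\varepsilon_k).
\]
\end{corollary}

\begin{proof}
Drop the index $k$, and put $\bs=\A\x+\B\z-\bc$ and $\bnu'=\bnu+\lambda\bs$. The optimality conditions are $-\B^{\top}\bnu\in\partial g(\z)$ and $-\A^{\top}\bnu'\in\partial f(\x)$. By monotonicity of the subdifferentials, the maps $\w\mapsto\bnu$ and $2\bnu-\w\mapsto\bnu'$ are single-valued and firmly nonexpansive. The update $\w\mapsto\w+\bnu'-\bnu$ is therefore $\tfrac12$-averaged. It is tame, and it fixes $\w^*=\bnu^*-\lambda\B\z^*$. Theorem~\ref{th:main} gives $\|\bs\|=O(\varepsilon_k)$.

As in the time-invariant analysis~\cite{Boyd}, the subgradient inequalities at $(\x^*,\z^*)$ and at $(\x,\z)$ give
\[
-\ip{\bnu^*}{\bs}\le f(\x)+g(\z)-F^*\le\ip{\bs}{\lambda\B(\z-\z^*)-\bnu'}.
\]
Both $\|\lambda\B(\z-\z^*)\|$ and $\|\bnu'-\bnu^*\|$ are at most $\|\w-\w^*\|$, which is bounded by~\eqref{eq:bounded}.
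\end{proof}

Objective convergence of the running dual methods was left for future work in~\cite{Simonetto}. Corollary~\ref{co:admm} provides it for ADMM with tame data, without clipping the multipliers. It applies to semidefinite programs with data analytic in time, whenever its solvability and boundedness hypotheses hold.

\section{Examples}\label{sec:ex}

\subsection{Exceptional times cannot be removed}

Fix an integer $d\ge1$ and put $s=\max\{t-1/2,0\}$. Let $\opT(\cdot;t)$ be the Douglas--Rachford operator for the two lines in $\R^2$ spanned by $(1,0)$ and $(1,s^d)$. It equals $\cos\vartheta$ times the rotation by $\vartheta$, where $\tan\vartheta=s^d$. It is semialgebraic and $\tfrac12$-averaged, and it fixes the origin.

Start at $t_0=0$ from a unit vector, which is a fixed point until time $1/2$. Then
\[
r_k=\|\x_k\|\sin\vartheta_k,\qquad \|\x_k\|^2=\prod_{j<k}(1+s_j^{2d})^{-1}.
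\]
Let $\sigma=h^{1/(2d+1)}$, with $h$ small. If $s_k\le\sigma$, then $\sum_{j<k}s_j^{2d}\le\sigma^{2d+1}/h=1$, and hence $r_k\ge s_k^d/\sqrt{2\mathrm e}$. For $s_k\in[\sigma/2,\sigma]$, the residual is thus at least a constant times $\sigma^d=h/\sigma^{d+1}$.

It follows that~\eqref{eq:main0} requires $1/2\in\cE$ and $q\ge d+1$. Moreover, the mean residual is at least a constant times $h^{(d+1)/(2d+1)}$, which is the order in~\eqref{eq:mean} for $q=d+1$. So no single $q$, and no single exponent above $1/2$ in~\eqref{eq:mean}, is valid for all tame families.

\subsection{A bound on the drift is not enough}

Identify $\R^3$ with $\mathbb C\times\R$, and let $\opM(w,z)=((|w|^2+\mathrm iz^4)w,\,z^7)$. The quadratic form of its Jacobian in a direction $(\xi,\zeta)$ is at least
\[
|w|^2|\xi|^2-4|z|^3|w||\xi||\zeta|+7z^6\zeta^2\ge0.
\]
Hence $\opM$ is maximal monotone. Its resolvent $\mathsf R=(\opI+\opM)^{-1}$ is semialgebraic and $\tfrac12$-averaged, and its only fixed point is $\bm0$.

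For $\epsilon\in(0,1)$, put
\[
\beta=1+\epsilon^{14}+\mathrm i\epsilon^{12},\qquad
\y_k=(\epsilon^7\mathrm e^{-\mathrm ik\arg\beta},\epsilon^3),\qquad
\bu_k=\y_k+\opM(\y_k).
\]
Then $\bu_{k+1}-\y_k=((|\beta|-1)\epsilon^7\mathrm e^{-\mathrm ik\arg\beta},\epsilon^{21})$ has constant norm $\delta\le2\epsilon^{21}$. Define $\bc_0=\bm0$, $\bc_{k+1}=\bc_k-(\bu_{k+1}-\y_k)$, and $\opT_k(\x)=\bc_k+\mathsf R(\x-\bc_k)$.

The fixed point $\bc_k$ moves by $\delta$ per step. Yet $\x_k=\bc_k+\bu_k$ satisfies $\x_{k+1}=\opT_k(\x_k)$, and for every $k$,
\[
r_k=\|\opM(\y_k)\|\ge\epsilon^{19}\ge(\delta/2)^{19/21}.
\]
Thus translates of one semialgebraic operator need not have residual $O(\delta)$. Theorem~\ref{th:main} cannot be obtained by treating the time variation as an arbitrary error of size $O(h)$.

\section{Conclusions}

For tame averaged operators with uniformly bounded fixed points, the running Mann--Krasnosel'skii iteration has the residual order of the contractive case, away from finitely many times. The proof gives no usable values for $C$ and $q$. Estimating them, and locating the exceptional times, for specific classes such as semidefinite programs remains open.

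\appendix

\section{Appendix: Proof of Lemma~\ref{le:transport}}

Let
\[
\cG=\{(\x,\opP(\x;t),t):\x\in\cB,\ t\in[0,1]\},\qquad
\mathcal O=\cB\times\{\bm0\}\times[0,1].
\]
Apply Proposition~\ref{pr:strat} to $\cZ=\overline{\cG}\cup\mathcal O$ and its subsets $\overline{\cG}$ and $\mathcal O$. Let $\e$ be the unit vector of the time axis, and let $\Pi_{\z}$ be the orthogonal projection onto the tangent space of the stratum through $\z$.

Let $\cE$ consist of $0$, $1$, the times of all points with $\Pi_{\z}\e=\bm0$, and the times at which $\cG$ and $\overline{\cG}$ have different fibers. This set is finite by Sard's theorem, (T1) and (T4).

\emph{Step 1: a Lipschitz field with time component one.} Define
\[
\beta(\z)=\sup\{\ip{\V(\z)}{\e}:\V\text{ stratified on }\cZ,\ \|\V\|_{\rm Lip}\le1\}.
\]
This function is $1$-Lipschitz and at most $1$. For $\z$ in a stratum of dimension $j$, put $d(\z)=\min\{1,\dist(\z,\cZ^{j-1})\}>0$. Extend the field that vanishes on $\cZ^{j-1}$ and equals $d(\z)\Pi_{\z}\e$ at $\z$. This shows that
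\[
\beta(\z)\ge\beta_0(\z):=d(\z)\|\Pi_{\z}\e\|^2/C_0.
\]
Since $\beta$ is $1$-Lipschitz, also
\[
\beta(\z)\ge\beta_1(\z):=\sup_{\z'\in\cZ}\big(\beta_0(\z')-\|\z-\z'\|\big).
\]
The function $\beta_1$ is tame and continuous, and it is positive at all points whose time is outside $\cE$.

Let $\cZ(\theta)$ be the compact part of $\cZ$ over $\cI_{\theta/2}$. Let $g=g(\theta)$ be the minimum of $\beta_1$ on $\cZ(\theta)$, with $g=1$ if that set is empty. Then $g$ is positive, nondecreasing and tame, so $1/g$ is moderate.

Choose a $(g/4)$-net $\{\z_i\}$ of $\cZ(\theta)$ with $O(g^{-2n-1})$ points. For each $i$, choose a stratified $\V_i$ with $\|\V_i\|_{\rm Lip}\le1$ such that $a_i:=\ip{\V_i}{\e}$ satisfies $a_i(\z_i)\ge3g/4$. Then $\sum_ia_i^2\ge g^2/4$ on $\cZ(\theta)$. Consequently,
\[
\V=\frac{\sum_ia_i\V_i}{\sum_ia_i^2}
\]
is a stratified field on $\cZ(\theta)$ with time component $1$, and $\|\V\|_{\rm Lip}\le L_0$ for a moderate $L_0\ge1$.

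\emph{Step 2: the flow.} By Kirszbraun's theorem, extend $\V$ to an $L_0$-Lipschitz field on $\R^{2n+1}$ with time component $1$. Let $\Phi_\sigma$ be its flow. Put $L=\max\{8L_0^2,1/\theta\}$, and let $\cJ\subseteq\cI_\theta$ be an interval of length at most $1/L$.

By tangency and uniqueness of integral curves, a trajectory through a point of a stratum over $\cJ$ stays in that stratum for a short time in both directions. The set $\overline{\cG}$ is closed and is a union of strata. So the times in $\cJ$ at which a given trajectory lies in $\overline{\cG}$ form a relatively open and closed set. Since $\overline{\cG}=\cG$ over $\cJ$, the flow preserves $\cG$ there. We can therefore define $\phi_\sigma$ by
\[
\Phi_\sigma(\x,\opP(\x;t),t)=\big(\phi_\sigma(\x;t),\,\opP(\phi_\sigma(\x;t);t+\sigma),\,t+\sigma\big).
\]
The composition rule is that of the flow, and~\eqref{eq:P1} follows from $\|\Phi_\sigma(\z)-\z\|\le L_0|\sigma|$ on $\cG$.

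The same bound and the $2$-Lipschitz continuity of $\opP(\cdot;t)$ give $\|\opP(\x;t)-\opP(\x;t')\|\le3L_0|t-t'|$ for $t,t'\in\cJ$. The points $\z,\z'\in\cG$ above $(\x,t)$ and $(\x',t')$ thus satisfy $\|\z-\z'\|\le4L_0(\|\x-\x'\|+|t-t'|)$. As $L_0|\sigma|\le1$, Gronwall's inequality yields
\[
\|(\Phi_\sigma(\z)-\z)-(\Phi_\sigma(\z')-\z')\|\le(\mathrm e^{L_0|\sigma|}-1)\|\z-\z'\|\le2L_0|\sigma|\,\|\z-\z'\|,
\]
which proves~\eqref{eq:P2}.

Finally, $\mathcal O$ is a union of strata, so the middle component of $\V$ vanishes at $(\x,\bm0,t)$. At $(\x,\p,t)\in\cG$ it therefore has norm at most $L_0\|\p\|$. Along a trajectory, Gronwall's inequality gives $\|\p(\sigma)-\p(0)\|\le2L_0|\sigma|\,\|\p(0)\|$. This proves~\eqref{eq:P3}. \qed

\section{Appendix: Proof of Lemma~\ref{le:cyclic}}

Write $\rho=\ell\mu$. Every $(\ell,\mu)$-triple satisfies $|\Omega|\le4\rho\mu$ and $|\Omega|\le8X\mu$. For $\omega\in(0,1]$, let $\kappa^*(t,\omega)$ be the supremum of all $\kappa\ge0$ for which some $(\ell,\mu)$-triple at time $t$, with $\ell\ge1/\omega$ and $\mu>0$, satisfies
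\begin{equation}\label{eq:bad}
|\Omega|-m\ge\kappa\rho\mu,\qquad \kappa m\le\rho^2\mu.
\end{equation}
A triple of equal points is admissible for $\kappa=0$. So $\kappa^*$ is tame, takes values in $[0,4]$, and is nondecreasing in $\omega$.

\emph{Step 1: for each fixed $t$, $\kappa^*(t,\omega)\to0$ as $\omega\to0$.} Suppose not. By (T2), there are a fixed $\kappa>0$ and a tame curve of $(\ell(s),\mu(s))$-triples $\x_i(s)$, $s\in(0,1]$, that satisfy~\eqref{eq:bad} and $\ell(s)\ge1/s$. The first inequality in~\eqref{eq:bad} gives $\rho\le8X/\kappa$, while $\mu/\rho\to0$. By (T3),
\[
\rho\sim\rho_0s^a,\qquad\mu\sim\mu_0s^b,\qquad \rho_0,\mu_0>0,\quad0\le a<b.
\]
All asymptotic notation in this step refers to $s\to0$. Each $\x_i(s)$ has a limit $\bar\x_i$, and $\opP(\bar\x_i;t)=\bm0$.

Suppose first that $a=0$. Monotonicity gives $\ip{\p_i}{\x_i-\bar\x_j}\ge0$, so $\ip{\p_i}{\x_i-\x_j}\ge-o(\mu)$ for all $i,j$. By~\eqref{eq:cyc}, $|\Omega|-m\le o(\mu)=o(\rho\mu)$, contradicting~\eqref{eq:bad}.

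Suppose now that $a>0$, so that the three limits coincide. Let a dot denote $s\,\mathrm d/\mathrm ds$. The Puiseux expansions give $\dot\x_i=o(1)$, $\ddot\x_i=o(1)$, $\ddot\p_i=O(\mu)$, and
\begin{equation}\label{eq:scal}
\dot\x_i-\dot\x_j=a(\x_i-\x_j)+o(\rho),\qquad\dot\p_i=b\,\p_i+o(\mu).
\end{equation}
Put $\z_i=(\x_i,\p_i)$, and define the symmetric bilinear form
\[
[(\x,\p),(\x',\p')]=\ip{\p}{\x'}+\ip{\p'}{\x}.
\]
For small $s$ and $|\eta|\le1$, monotonicity shows that
\[
G(\eta)=\ip{\p_i(s\mathrm e^\eta)-\p_j(s)}{\x_i(s\mathrm e^\eta)-\x_j(s)}\ge0.
\]
We have $G(0)\le m\le\rho^2\mu/\kappa$ and $G'(0)=[\dot\z_i,\z_i-\z_j]$. Each term of $G''$ is the product of a factor $O(\mu)$ and a factor $o(1)$, so $G''=o(\mu)$ uniformly on $[-1,1]$.

Fix $K>0$. For small $s$ we have $K\rho\le1$, and Taylor's formula at $\eta=\pm K\rho$ yields
\[
|G'(0)|\le\frac{\rho\mu}{\kappa K}+K\,o(\rho\mu).
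\]
Since $K$ is arbitrary, $[\dot\z_i,\z_i-\z_j]=o(\rho\mu)$ for all $i,j$. Taking differences gives $[\dot\z_i,\z_j-\z_l]=o(\rho\mu)$ for all $i,j,l$. On the other hand, \eqref{eq:scal} gives
\[
[\dot\z_2-\dot\z_1,\z_3-\z_1]-[\dot\z_3-\dot\z_1,\z_2-\z_1]=(b-a)\Omega+o(\rho\mu).
\]
As $b\ne a$, we obtain $\Omega=o(\rho\mu)$, again contradicting~\eqref{eq:bad}.

\emph{Step 2: a uniform power bound.} Let $\cE$ consist of $0$, $1$, and the exceptional times of (T4) for the graph of $\kappa^*$. Put $\bar\kappa(\theta,\omega)=\sup_{t\in\cI_\theta}\kappa^*(t,\omega)$, with value $0$ if $\cI_\theta$ is empty.

For fixed $\theta$, we claim that $\bar\kappa(\theta,\omega)\to0$ as $\omega\to0$. Otherwise, by compactness, the closure of the graph would contain a point $(t,0,\kappa)$ with $t\in\cI_\theta$ and $\kappa>0$. Step 1 and (T4) exclude this.

The function $\theta\mapsto\sup\{\omega\in(0,1]:\bar\kappa(\theta,\omega)\le\theta\}$ is therefore positive, nondecreasing and tame. So there is $\gamma\in(0,1]$ with $\bar\kappa(\theta,\theta^{1/\gamma})\le\theta$ for all $\theta\in(0,1/2]$. If $\ell^{-\gamma}\le\theta$, this gives
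\[
\bar\kappa(\theta,1/\ell)\le\bar\kappa(\ell^{-\gamma},1/\ell)\le\ell^{-\gamma}.
\]
If $\ell^{-\gamma}>\theta$, we use $\bar\kappa\le4$. In both cases, $\bar\kappa(\theta,1/\ell)<\kappa_0:=4\ell^{-\gamma}/\theta$.

Every $(\ell,\mu)$-triple at a time in $\cI_\theta$ thus violates~\eqref{eq:bad} for $\kappa=\kappa_0$. Either $|\Omega|<m+\kappa_0\rho\mu$, or $\kappa_0m>\rho^2\mu$ and then $|\Omega|\le4\rho\mu<4\kappa_0m/\rho$. Both alternatives imply~\eqref{eq:korn}. \qed

\section{Appendix: Proof of Theorem~\ref{th:main}}

\emph{Step 1: boundedness.} By (T2) and (T3), there is a selection of fixed points $\x^*(t)$ with $\|\x^*(t)\|\le R$ and finite total variation $V^*$. Put $\delta_k=\|\x^*_{k+1}-\x^*_k\|$. Nonexpansiveness gives $\|\x_{k+1}-\x_{k+1}^*\|\le\|\x_k-\x_k^*\|+\delta_k$. Hence
\begin{equation}\label{eq:bounded}
\|\x_{k+1}-\x_k^*\|\le\|\x_k-\x_k^*\|\le2R+V^*.
\end{equation}
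All iterates therefore lie in the ball $\cB$ of radius $X=3R+V^*$, and $r_k\le4X$. Let $\cE$ be the union of the finite sets from Lemmas~\ref{le:transport} and~\ref{le:cyclic} for this ball.

Fix $\theta\in(0,1/2]$. The symbol $\lesssim$ will denote inequality up to a moderate factor, which may depend on $\opT,\alpha,R$ and $\theta$ but not on the run or on $h$. In Steps 2--6 we prove the following local statement:
\begin{equation}\label{eq:local}
\text{if $t_0,\dots,t_{T+1}$ lie in an interval $\cJ\subseteq\cI_\theta$ of length at most $1/L$, then $T\,r_T\lesssim1$.}
\end{equation}
Those steps use only that the iterates lie in $\cB$, so~\eqref{eq:local} applies to any segment of a run. We may assume $T\ge3$. Since $(T+1)Lh\le1$, we then have $Lh\le1/4$.

\emph{Step 2: transported iterates.} Write $\p_k=\opP_k(\x_k)=\x_k-\x_{k+1}$. Pull the iterate $k+i$ back to time $t_k$ by setting
\[
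\y_k^i=\phi_{-ih}(\x_{k+i};t_{k+i}),\qquad\bv_k^i=\opP_k(\y_k^i).
\]
In particular, $\y_k^0=\x_k$. By~\eqref{eq:P1} and~\eqref{eq:P3},
\begin{equation}\label{eq:close}
\|\y_k^i-\x_{k+i}\|\le Lih,\qquad\|\bv_k^i-\p_{k+i}\|\le Lih\,r_{k+i}.
\end{equation}
By~\eqref{eq:P2}, $\|\y_{k+1}^i-\y_k^i+\p_{k+i}\|\le Lih(r_{k+i}+h)$. For each $i$, the sequence $\y^i_k$ is thus an approximate run:
\begin{equation}\label{eq:approx}
\|\y_{k+1}^i-\opT_k(\y_k^i)\|\le2Lih\,(r_{k+i}+h),\qquad k+i\le T.
\end{equation}

\emph{Step 3: the residual cannot grow much.} Let $d_k=\|\y_k^1-\x_k\|+(L+1)h$. By~\eqref{eq:close},
\[
r_k+h\le d_k\le r_k+3Lh.
\]
Nonexpansiveness and~\eqref{eq:approx} give $d_{k+1}\le d_k+2Lh\,d_{k+1}$. Since $2Lh\le1/2$, this implies $d_{k+1}\le\mathrm e^{4Lh}d_k$. Therefore
\begin{equation}\label{eq:quasi}
r_j+h\le\mathrm e^4(r_i+3Lh),\qquad0\le i\le j\le T.
\end{equation}

\emph{Step 4: the dissipation is small on average.} Fix $k_0\ge0$ and $N\ge1$ with $k_0+2N\le T$. Then $h\le1/N$. Put
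\[
\mu=\mathrm e^4(r_{k_0}+3L/N).
\]
We have $\mu\ge1/N$, and~\eqref{eq:quasi} gives $r_j+h\le\mu$ for $k_0\le j\le k_0+2N$. Let $\avg$ denote the average over $k=k_0,\dots,k_0+N-1$.

Fix an integer $\ell\ge1$ with $2\ell\le N$. For $0\le i,j\le2\ell$ and $k_0\le k\le k_0+N$, \eqref{eq:close} gives
\begin{equation}\label{eq:sizes}
\|\bv_k^i\|\le2\mu,\qquad\|\y_k^i-\y_k^j\|\le6L\ell\mu.
\end{equation}
Let $m_k^{ij}=\ip{\bv_k^i-\bv_k^j}{\y_k^i-\y_k^j}\ge0$. By~\eqref{eq:approx}, the vector $\y^i_{k+1}-\y^j_{k+1}$ is within $8L\ell h\mu$ of $\opT_k(\y_k^i)-\opT_k(\y_k^j)$. Combining~\eqref{eq:avg} and~\eqref{eq:sizes} with the inequality $\|\bu\|^2-\|\bu'\|^2\le2\|\bu\|\,\|\bu-\bu'\|$, we get
\[
2(1-\alpha)m_k^{ij}\le\|\y_k^i-\y_k^j\|^2-\|\y_{k+1}^i-\y_{k+1}^j\|^2+96L^2\ell^2h\mu^2.
\]
Summing over $k$ and using $h\le1/N$ yields
\begin{equation}\label{eq:diss}
\avg m_k^{ij}\lesssim\ell^2\mu^2/N.
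\end{equation}

\emph{Step 5: second differences.} Define
\begin{gather*}
\D_k^\ell=\x_{k+2\ell}-2\x_{k+\ell}+\x_k=\sum_{i=0}^{\ell-1}(\p_{k+i}-\p_{k+\ell+i}),\\
\U_k=\sum_{i=0}^{\ell-1}(\bv_k^i-\bv_k^{\ell+i}),\qquad
\W_k=\y_k^{2\ell}-2\y_k^\ell+\y_k^0.
\end{gather*}
By~\eqref{eq:close}, $\|\U_k-\D_k^\ell\|\lesssim\ell^2h\mu$. With $\psi=\psi_{-\ell h}$, the composition rule of Lemma~\ref{le:transport} gives
\[
\W_k-\D_k^\ell=\psi(\x_{k+2\ell};t_{k+2\ell})+\psi(\y_{k+\ell}^\ell;t_{k+\ell})-2\psi(\x_{k+\ell};t_{k+\ell}).
\]
The three arguments are at mutual distances $\lesssim\ell\mu$ in state and time. By~\eqref{eq:P2}, $\|\W_k-\D_k^\ell\|\lesssim\ell^2h\mu$ as well.

We estimate $\D_k^\ell$ in two ways. First, \eqref{eq:avg} gives $\|\U_k\|^2\le2\ell\sum_{i<\ell}m_k^{i,\ell+i}$. With~\eqref{eq:diss}, this yields
\begin{equation}\label{eq:small}
\avg\|\D_k^\ell\|^2\lesssim\ell^2\mu^2\cdot\frac{\ell^2}{N}.
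\end{equation}

Second, by~\eqref{eq:sizes}, $(\y_k^0,\y_k^i,\y_k^j)$ is an $(\ell,6L\mu)$-triple at time $t_k$. Its quantities~\eqref{eq:triple} satisfy $m=m_k^{0i}+m_k^{0j}+m_k^{ij}$ and
\[
2\ip{\bv_k^i-\bv_k^0}{\y_k^j-\y_k^0}=m_k^{0i}+m_k^{0j}-m_k^{ij}+\Omega.
\]
Lemma~\ref{le:cyclic}, \eqref{eq:diss} and $\mu\ge1/N$ now give
\[
\avg\big|\ip{\bv_k^i-\bv_k^0}{\y_k^j-\y_k^0}\big|
\lesssim\frac{\ell^2\mu^2}{N}+\ell^{-\gamma}\Big(\ell\mu^2+\frac{\ell\mu}{N}\Big)
\lesssim\ell\mu^2\Big(\frac\ell N+\ell^{-\gamma}\Big).
\]
The product $\ip{\U_k}{\W_k}$ is a linear combination of these inner products, with coefficients of total absolute value $6\ell$. Since $\|\D_k^\ell\|$ and $\|\U_k\|$ are at most $4\ell\mu$, we also have
\[
\big|\|\D_k^\ell\|^2-\ip{\U_k}{\W_k}\big|\lesssim\ell^3h\mu^2\le\ell^3\mu^2/N.
\]
Consequently,
\begin{equation}\label{eq:large}
\avg\|\D_k^\ell\|^2\lesssim\ell^2\mu^2\Big(\frac\ell N+\ell^{-\gamma}\Big).
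\end{equation}

\emph{Step 6: summation over scales.} Let $\epsilon\in(0,1]$ with $\epsilon N\ge1$, and let $\Lambda$ be the power of two in $(\epsilon N/2,\epsilon N]$. The identity
\[
\frac{\x_k-\x_{k+\ell}}{\ell}-\frac{\x_k-\x_{k+2\ell}}{2\ell}=\frac{\D_k^\ell}{2\ell}
\]
telescopes over the powers of two below $\Lambda$ and gives
\[
\p_k=\frac{\x_k-\x_{k+\Lambda}}{\Lambda}+\sum_{\ell=1,2,4,\dots,\Lambda/2}\frac{\D_k^\ell}{2\ell}.
\]
Take norms and averages, and apply the Cauchy--Schwarz inequality. Use~\eqref{eq:small} for $\ell\le N^{1/4}$ and~\eqref{eq:large} for larger $\ell$. The resulting sums are geometric. So, for a moderate $K_1\ge1$ independent of $\epsilon$, $k_0$ and $N$,
\[
\avg r_k\le\frac{4X}{\epsilon N}+K_1\mu\big(\sqrt\epsilon+N^{-\gamma/8}\big).
\]

Choose $\epsilon=(16\mathrm e^8K_1)^{-2}$ and $N_0=\lceil\epsilon^{-4/\gamma}\rceil$. Both $1/\epsilon$ and $N_0$ are moderate. For $N\ge N_0$ we have $\epsilon N\ge1$ and $N^{-\gamma/8}\le\sqrt\epsilon$. By~\eqref{eq:quasi}, $r_{k_0+2N}\le\mathrm e^4(\avg r_k+3L/N)$. Inserting the value of $\mu$, we obtain a moderate $K_2$ such that
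\begin{equation}\label{eq:rec}
r_{k_0+2N}\le\tfrac18r_{k_0}+K_2/N,\qquad N\ge N_0.
\end{equation}

For $4N_0\le j\le T$, apply~\eqref{eq:rec} with $N=\lfloor j/4\rfloor\ge j/8$ and $k_0=j-2N\in[j/2,j)$. This gives $j\,r_j\le\tfrac14k_0r_{k_0}+8K_2$. For $j<4N_0$ we have $j\,r_j\le16N_0X$. By induction,
\[
j\,r_j\le\max\{16N_0X,\,11K_2\}\qquad\text{for all }j\le T,
\]
which proves~\eqref{eq:local}.

\emph{Step 7: part (a).} Let $k\ge1$ and $t_k\in[0,1]\setminus\cE$. Put $\theta=\dist(t_k,\cE)/2$ and $L=L(\theta)$. Since $L\ge1/\theta$, the interval $\cJ$ of length $1/L$ centered at $t_k$ lies in $\cI_\theta$.

If $h>1/(2L)$, then $r_k\le4X\le8XLh$. Otherwise put $T=\min\{k,\lfloor1/(2Lh)\rfloor\}\ge1$, with $T=k$ when $h=0$. Applying~\eqref{eq:local} to $\x_{k-T},\dots,\x_{k+1}$ gives
\[
r_k\lesssim\frac1T\le\frac1k+4Lh.
\]
In both cases $r_k\lesssim1/k+h$, which is~\eqref{eq:main} for suitable $C$ and $q>1$. If $t_0=0$, then $1/k=h/t_k\le h/\dist(t_k,\cE)$, and~\eqref{eq:main0} follows.

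\emph{Step 8: part (b).} As in~\cite{Simonetto}, \eqref{eq:avg} and~\eqref{eq:bounded} give
\[
\frac{1-\alpha}{\alpha}\,r_k^2\le\|\x_k-\x_k^*\|^2-\|\x_{k+1}-\x_{k+1}^*\|^2+2(2R+V^*)\delta_k.
\]
Since $\sum_k\delta_k\le V^*$, the sum $\sum_{k<T}r_k^2$ is bounded independently of $h$.

Let $\sigma=h^{1/(2q-1)}\ge h$. There are $O(\sigma/h)$ samples within distance $\sigma$ of $\cE$. By the Cauchy--Schwarz inequality, they contribute $O(\sqrt{h\sigma})$ to $h\sum_{k<T}r_k$. By~\eqref{eq:main0}, the remaining samples contribute
\[
O\Big(h^2\sum_{j\ge0}(\sigma+jh)^{-q}\Big)=O(h\sigma^{1-q}).
\]
Both $\sqrt{h\sigma}$ and $h\sigma^{1-q}$ equal $h^{q/(2q-1)}$. Enlarging $C$ if necessary proves~\eqref{eq:mean}. \qed

\end{document}
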